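# On-line Learning with an Oblivious Environment: A Proof by Deleting One Concept

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass showed that a randomized on-line learner can learn any finite concept class $\mathcal C$ with at most $\ln|\mathcal C|$ expected prediction errors, using only hypotheses from $\mathcal C$ and changing its hypothesis only after an error. We prove this theorem by a single case distinction. The concept that is refuted first matters only if it is the learner's first guess, so it can be deleted from the class at a cost of $1/|\mathcal C|$. The proof applies to Maass's own algorithm, gives his exact bound $\frac12+\dots+\frac1{|\mathcal C|}$, and treats oblivious and weakly oblivious environments at once. We also give a short proof that no learner has a better bound in terms of $|\mathcal C|$.

## 1 INTRODUCTION

We begin by recalling the model of Maass [M], a variant of the on-line learning models of Angluin [A] and Littlestone [L]. A finite "concept class" $\mathcal C\subseteq 2^X$ is known to the learner. Concepts are identified with their characteristic functions. The "environment" fixes a "target concept" $C_T\in\mathcal C$ and presents a finite or infinite sequence of examples $\langle x,C_T(x)\rangle$. Such an example *refutes* a concept $C$ if $C(x)\ne C_T(x)$.

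The learner holds a "hypothesis" $H\in\mathcal C$ and predicts the label $H(x)$. An example that refutes the current hypothesis causes an "error". The learner may remember all examples, but may replace its hypothesis only after an error. A randomized learner is a probability distribution over deterministic learners of this kind.

An environment is *oblivious* if it fixes its sequence of examples in advance. It is *weakly oblivious* if it chooses each example (or decides to stop) as a function of the earlier examples, the learner's predictions for them, and the hypotheses that the learner has discarded. It does not see the current hypothesis. We write $\text{RLC-OBL}(\mathcal C)$ for the least expected number of errors that a randomized learner can guarantee against all oblivious environments, and $\text{RLC-WOBL}(\mathcal C)$ for the same quantity against all weakly oblivious ones. Clearly $\text{RLC-OBL}(\mathcal C)\le\text{RLC-WOBL}(\mathcal C)$.

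The main result of [M] (Theorem 2.1 there, with its extension in Remark 2.2) bounds both quantities by $\ln|\mathcal C|$. It uses the following algorithm.

> $\text{GUESSING}_{\mathcal C}$: Draw a hypothesis uniformly from $\mathcal C$ and keep it until an error occurs. Then run $\text{GUESSING}_{\mathcal C'}$ with fresh coin tosses, where $\mathcal C'$ consists of the concepts in $\mathcal C$ that no example has refuted so far.

In section 2 we prove this result, derive its applications, and show that the bound is exact. No earlier result is assumed. In section 3 we compare the proof with that of [M] and with the short arguments known for related problems, and we identify the ideas that it borrows from them.

## 2 ERROR-BOUNDS BY DELETION OF ONE CONCEPT

Set $h_n:=\sum_{k=2}^n 1/k$. Thus $h_1=0$ and $h_n\le\int_1^n dx/x=\ln n$.

**Theorem 2.1.** (Maass [M]) *If $|\mathcal C|=n$, then $\text{GUESSING}_{\mathcal C}$ makes at most $h_n$ expected errors against any weakly oblivious environment. Hence*

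$$\text{RLC-OBL}(\mathcal C)\le\text{RLC-WOBL}(\mathcal C)\le h_n\le\ln|\mathcal C|.$$

**Proof.** We use induction on $n$. Let $S$ be the sequence of examples that the environment presents as long as all predictions are correct. If $S$ refutes no concept in $\mathcal C$ (as is the case for $n=1$), there are no errors. Otherwise let $D$ be a concept that $S$ refutes first, with ties broken arbitrarily. Then $D\neq C_T$, and $D$ has been refuted by the time of the first error. So *only the first draw can produce $D$.*

(a) Suppose that the first draw is $D$. The learner errs once and then starts GUESSING afresh on a smaller class, against the continuation of the environment. By induction it makes at most $1+h_{n-1}$ expected errors.

(b) Suppose that the first draw is not $D$. Then every draw, including the first, is uniform on the unrefuted concepts of $\mathcal C-\{D\}$. So the whole process is a run of $\text{GUESSING}_{\mathcal C-\{D\}}$ against the same environment. By induction it has at most $h_{n-1}$ expected errors.

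Case (a) has probability $1/n$. Hence the expected number of errors is at most $h_{n-1}+1/n=h_n$. ∎

**Remark 2.2.** The bound also holds for an environment that tosses its own coins: fix their outcomes and average. In [M] the environment may in addition see the coin tosses that produced the discarded hypotheses. This case is covered as well. GUESSING never uses those tosses again, so an environment that knows a discarded hypothesis and the class from which it was drawn can simulate them with its own coins.

The applications in [M] follow by counting concepts, as they do there.

**Corollary 2.3.** *Let $\mathcal C_G$ be the class of Boolean functions computed by a feedforward net of threshold gates on a fixed graph $G$ with $m$ edges, with arbitrary real weights and thresholds. Then $\text{RLC-WOBL}(\mathcal C_G)\le 3m^2$.*

**Proof.** We count threshold functions by the argument of Chow [C]. Let $f:\{0,1\}^d\to\{0,1\}$ satisfy $f(x)=1$ iff $w\cdot x>\theta$. We may assume that $w\cdot x\ne\theta$ for all $x\in\{0,1\}^d$. Suppose that a Boolean function $g$ satisfies $\sum_x g(x)=\sum_x f(x)$ and $\sum_x g(x)\,x=\sum_x f(x)\,x$. Then

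$$\sum_x\,(f(x)-g(x))\,(w\cdot x-\theta)=0 .$$

Every term with $f(x)\ne g(x)$ is positive, so $g=f$. Thus $f$ is determined by $d+1$ integers between $0$ and $2^d$, and a gate of indegree $d\ge1$ can compute at most $(2^d+1)^{d+1}\le 2^{4d^2}$ functions. The indegrees sum to $m$, so $\ln|\mathcal C_G|\le 4m^2\ln 2\le 3m^2$. ∎

**Corollary 2.4.** *Over $v\ge 2$ Boolean variables, RLC-WOBL is $O(k\log v)$ for monomials with at most $k$ literals, and $O(\ell\log v)$ for DNF-formulas of length at most $\ell$.*

**Proof.** There are at most $(2v+1)^k$ such monomials. Each such formula is a string of at most $\ell$ symbols from an alphabet of size $O(v)$. ∎

Let $\text{SINGLETON}_n:=\{\{1\},\dots,\{n\}\}$. Maass observed that GUESSING attains the bound $h_n$ on this class, and he sketched a proof that no learner does better. We use his random sequence with fewer repetitions, and we avoid his reduction to consistent learners.

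**Theorem 2.5.** (Maass [M]) $\text{RLC-OBL}(\text{SINGLETON}_n)=h_n$.

**Proof.** Theorem 2.1 gives the upper bound. For the lower bound, let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$ and set $C_T:=\{\pi(n)\}$. Present the blocks $B_1,\dots,B_{n-1}$ of negative examples, where $B_i:=\langle\pi(1),\dots,\pi(i)\rangle$.

Fix a deterministic learner. Its hypothesis $\{a\}$ at the start of $B_i$ is determined by $\pi(1),\dots,\pi(i-1)$. Given these values, $a$ occurs in $B_i$ with probability either $1$ or $1/(n-i+1)$. If it does, the learner errs in $B_i$, since it cannot give up $\{a\}$ without an error. So the expected number of errors is at least

$$\sum_{i=1}^{n-1}\frac1{n-i+1}=h_n .$$

By averaging, the same holds for any randomized learner. Hence some fixed $\pi$ forces that learner to make at least $h_n$ expected errors. ∎

## 3 COMPARISONS WITH OTHER PROOFS

The proof in [M] orders all concepts by their time of refutation and distinguishes $n$ cases for the first guess. It bounds the size of the surviving class in each case, and then solves the recurrence

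$$T_n=\frac{n-1}{n}+\frac{T_1+\dots+T_{n-1}}{n}.$$

For a weakly oblivious environment it constructs a new order after each error. The proof in section 2 needs neither the orders, nor the sizes of the surviving classes, nor the solution of this recurrence.

Two shorter methods are known from related problems.

**The uniformity argument.** This is the closest earlier work. Karlin and Peres [KP, Chapter 18] obtain the bound $h_n$ for "following a random leader" (see also [BP]). Their learner draws a new unrefuted concept for every example, which the present model forbids. One can derive Theorem 2.1 along these lines in three steps.

1. Show that, given all that the environment has seen, a hypothesis that is kept is distributed like a fresh draw from the unrefuted concepts.
2. Conclude that an example which refutes $k$ of the $r$ remaining concepts causes an error with conditional probability $k/r$.
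3. Estimate $k/r\le h_r-h_{r-k}$, and add up by induction or by telescoping.

Invariants like the one in step 1 underlie the analyses of uniform task systems by Borodin, Linial and Saks [BLS], of the marking algorithm [FKLMSY], and of expert algorithms that rarely switch ([KV], [GVW]).

Two features of our proof come from this line of work. The increment $1/n$, as the chance of holding the next candidate to be eliminated, goes back to [BLS]. Induction at the first example that eliminates a candidate is used in [KP].

The difference lies in case (b). The uniformity argument moves forward past an example, and so it has to describe the learner's state afterwards. We instead remove one concept and view the *same run, from its beginning,* as a run on the smaller class. Hence we need no invariant for a hypothesis that has survived some examples, and we never compute the error probability of an example. The number $k$ and the estimate in step 3 do not occur, because concepts that are refuted together with $D$ simply stay in the class. The uniformity argument is already short, so the gain over it is smaller than the gain over [M].

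**Counting records.** One can shuffle $\mathcal C$ once and always use the first unrefuted concept in the list. The $k$-th concept is then adopted only if it outlives its $k-1$ predecessors. For a fixed sequence of examples this has probability at most $1/k$, as in the classical theory of records [R]. So the expected number of hypotheses is at most $1+h_n$.

For oblivious environments this argument is as short as ours. However, it uses that the lifetimes of the concepts are independent of the shuffle. This fails for a weakly oblivious environment, so a further argument is needed to reach the full theorem. Our proof requires only that the single concept $D$ be determined in advance. That holds in both models, since the environment learns nothing about the learner before some concept is refuted.

Finally, Chase and Mehalel [CM] recently obtained $O(d\log T)$ expected errors on $T$ examples, with hypotheses from $\mathcal C$, for classes of Littlestone dimension $d$. Their learner may change its hypothesis in every round and their bound grows with $T$, so that result is not comparable with Theorem 2.1.
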